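# The derivative complexity of truncated methods for nonconvex finite minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truncated methods for minimizing the maximum of $m$ smooth functions evaluate every component but differentiate only some of them. This paper determines how many component derivatives such methods need. The components may be nonconvex and have $L$-Lipschitz gradients, the initial gap is at most $\Delta$, and the goal is a point where the gradient of the Moreau envelope has norm at most $\varepsilon$. Function values are free, provided that their number is bounded independently of the dimension, and the worst case is taken over all dimensions. For $m>100$ and $L\Delta/\varepsilon^2$ above an absolute constant, we prove that $\Theta(m+m^{2/3}L\Delta/\varepsilon^2)$ component derivatives are necessary and sufficient for randomized methods, whereas deterministic methods need $\Theta(mL\Delta/\varepsilon^2)$. Thus, no deterministic truncation rule improves the worst-case order, and the rate $m+\sqrt m\,L\Delta/\varepsilon^2$ known for averages is impossible for maxima. Matching bounds are also obtained when the component gradients are bounded by some $G\ge\sqrt{L\Delta}$.

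**Keywords:** finite minimax problems; truncation; nonconvex optimization; oracle complexity; variance reduction

**Mathematics Subject Classification:** 90C47, 90C26, 90C60, 65K05

## 1. Introduction

We study the finite minimax problem

$$\min_{x\in\mathbb R^n} f(x):=\max_{i\in I}f_i(x),\qquad I:=\{1,\dots,m\},\tag{1.1}$$

where the components $f_i$ have $L$-Lipschitz gradients and need not be convex. We write $K=L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial optimality gap and $\varepsilon$ is the stationarity tolerance.

When $m$ is large and derivatives are expensive, a standard remedy is to compute all component values and use them to select a few components for differentiation. This idea underlies working-set methods [1], active-set smoothing [2], and the truncated aggregate smoothing method of Xiao and Yu [3]. Zhao and Tang [4] combined it with the hyperbolic smoothing of [5], retaining the components within a threshold of the maximum, and reported large computational savings. Their convergence analysis does not bound the number of retained components. This leaves a basic question: how many component derivatives can truncation save, whatever rule is used?

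The known dimension-free guarantees come from two kinds of methods. The prox-linear method differentiates every component and needs $O(mK)$ component gradients [6]; see [7] for a variant that accounts for the subproblems. Subgradient methods differentiate one component per iteration and need $O(KG^2/\varepsilon^2)$ gradients when the components are $G$-Lipschitz [8, 9]. Lower bounds for general weakly convex functions appear in [10]. For convex components, Carmon et al. [11, 12] reduced the number of passes over the components, and Gladin et al. [13] studied value and subgradient queries separately.

The closest analogy is the minimization of an *average* of $m$ nonconvex functions. For that problem, stochastic variance-reduced gradient (SVRG) methods need $O(m+m^{2/3}K)$ gradients [14, 15]. Recursive estimators improve this to $O(m+\sqrt m\,K)$ [16], which is optimal [17]. Variance reduction has also been applied to convex functions of averages [18] and to finite-sum saddle problems [19]. Problem (1.1) differs in that the weights of the components are multipliers, which can change completely in one step.

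This paper makes the following contributions, in the model of Section 2, where only derivative evaluations are counted.

- We propose a randomized truncated method that needs $O(m+m^{2/3}K)$ component gradients, with no bound on the size of the gradients. It also applies to the hyperbolic and exponential smoothings of (1.1), uniformly in the smoothing parameter.
- For $m>100$, large $K$, and sufficiently high dimension, we prove that every randomized method needs this many derivatives. Hence, the exponent $2/3$, which can be improved for averages, is optimal for maxima.
- In the same regime, we prove that every deterministic method needs $\Omega(mK)$ derivatives, so randomization is essential for a worst-case saving.

The lower bounds hold even if each derivative evaluation also returns the Hessian and all higher derivatives. Theorem 4 gives the complete statement, including the dependence on a gradient bound $G$.

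The method combines the stored gradients of SVRG with a model-based analysis in the style of [8]. Stored linearizations of a maximum were also used in [12]. The lower bounds use the gated chains and radial truncation of Carmon et al. [20], and the deterministic one adapts the resisting oracle for averages in [21]. The main new ingredient is a clock variable that allows a group of components to be reused with fresh gradients.

Section 2 defines the model, and Section 3 presents the method. Section 4 constructs the hard problems, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

The Euclidean norm and inner product are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\Sigma_m$ is the unit simplex. A function is $L$-smooth if its gradient is $L$-Lipschitz. The Clarke subdifferential $\partial f(x)$ of (1.1) is the convex hull of the gradients of the components active at $x$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

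**Assumption 1.** Each $f_i$ is $L$-smooth and satisfies $\|\nabla f_i\|\le G$, where $G=\infty$ is allowed. The initial point satisfies $f(x_0)-\inf f\le\Delta$.

Throughout, $K=L\Delta/\varepsilon^2$ and $\Gamma=G^2/\varepsilon^2$. Since $f+\frac L2\|\cdot\|^2$ is convex, the function

$$P_x(y)=f(y)+L\|y-x\|^2$$

is $L$-strongly convex. Let $p(x)$ be its minimizer, and set

$$M(x)=P_x(p(x)),\qquad D(x)=f(x)-M(x).$$

The Moreau envelope $M$ is differentiable, and

$$\nabla M(x)=2L(x-p(x))\in\partial f(p(x));\tag{2.1}$$

see [8, Section 2]. Strong convexity gives

$$D(x)\ge\frac L2\|x-p(x)\|^2=\frac{\|\nabla M(x)\|^2}{8L}.\tag{2.2}$$

**Definition 1.** A point $x$ is *$\varepsilon$-stationary* if $\|\nabla M(x)\|\le\varepsilon$.

By (2.2), the inequality $D(x)\le\varepsilon^2/(8L)$ implies $\varepsilon$-stationarity. All upper bounds below achieve this stronger condition.

**Definition 2.** A *sweep* at $x$ returns $f_1(x),\dots,f_m(x)$. A *derivative query* $(i,x)$ returns $\nabla f_i(x)$. In the lower bounds, it returns the entire germ of $f_i$ at $x$, and hence every derivative that exists there.

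**Definition 3.** Let $\mathcal N_{\rm ran}$ be the least integer $q$ for which there is a number $Q$ with the following property. In every dimension $n$, some randomized method uses at most $Q$ sweeps and $q$ derivative queries and returns an $\varepsilon$-stationary point with probability at least $2/3$ on every problem satisfying Assumption 1. Define $\mathcal N_{\rm det}$ in the same way for deterministic methods, which must always succeed.

**Remark 1.** Some restriction on sweeps is necessary, since $n+1$ sweeps approximate all gradients by finite differences. Definition 3 permits any bound that does not depend on $n$. Query points and computations are otherwise unrestricted.

The next proposition records the known upper bounds [6, 9] in this model.

**Proposition 1.** *If $K\ge1$ and $\Gamma\ge1$, then $\mathcal N_{\rm det}\le CK\min\{m,\Gamma\}$.*

*Proof.* Suppose that $f(x_{k+1})\le M(x_k)+\varepsilon^2/(16L)$ for $\lceil16K\rceil$ consecutive steps. The step with the smallest decrease satisfies $f(x_k)-f(x_{k+1})\le\varepsilon^2/(16L)$, and thus $D(x_k)\le\varepsilon^2/(8L)$.

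One way to obtain such a step is to minimize

$$\max_i\{f_i(x_k)+\langle\nabla f_i(x_k),y-x_k\rangle\}+\frac L2\|y-x_k\|^2.$$

This function lies between $f$ and $P_{x_k}$, and it requires $m$ derivative queries.

Alternatively, the ball of radius $G/L$ about $x_k$ contains $p(x_k)$, and $P_{x_k}$ is $3G$-Lipschitz on it. The projected subgradient method for strongly convex functions has error $O(G^2/(LN))$ after $N$ iterations [22]. Hence, $O(\Gamma)$ iterations suffice, each with one sweep and one derivative query. □

## 3. A randomized truncated prox-linear method

In this section, we allow the more general objective $f=h(f_1,\dots,f_m)$. Here $h:\mathbb R^m\to\mathbb R$ is convex, is nondecreasing in each argument, and satisfies $h(a+t\mathbf 1)=h(a)+t$. These conditions imply

$$\partial h(a)\subset\Sigma_m,\qquad h(a')\le h(a)+\max_i(a_i'-a_i).\tag{3.1}$$

The function $f+\frac L2\|\cdot\|^2$ is again convex, so the definitions of $P_x$, $M$, and $D$, together with (2.1) and (2.2), carry over. Examples of $h$ are the maximum, its exponential smoothing, and, for $m\ge2$, the hyperbolic smoothing

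$$h_\tau(a)=\min_t\Big\{t+\frac12\sum_{i}\Big(a_i-t+\sqrt{(a_i-t)^2+\tau^2}\Big)\Big\}.$$

The method builds a model from current values and stored gradients. It then differentiates one component, drawn according to the multipliers of the model.

---

**Algorithm 1.** Randomized truncated prox-linear method

Choose positive integers $\nu$ and $\bar k$. Set $\eta=1/(144\nu^2L)$ and $N=576\nu^2$. For $k=0,\dots,\bar k-1$, perform Steps 1–3.

**Step 1.** If $\nu$ divides $k$, set $\tilde x=x_k$ and store $\tilde g_i=\nabla f_i(\tilde x)$ for all $i\in I$.

**Step 2.** Set $z_0=x_k$. For $t=0,\dots,N-1$, make a sweep at $z_t$ and put $a_i(y)=f_i(z_t)+\langle\tilde g_i,y-z_t\rangle$. Compute

$$y_t=\arg\min_y\Big\{h(a(y))+L\|y-x_k\|^2+\frac1{2\eta}\|y-z_t\|^2\Big\}$$

and a multiplier $\lambda\in\partial h(a(y_t))$ such that

$$\sum_i\lambda_i\tilde g_i+2L(y_t-x_k)+\frac{y_t-z_t}{\eta}=0.\tag{3.2}$$

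Draw an index $i$ with probability $\lambda_i$, and set

$$z_{t+1}=y_t-\eta\big(\nabla f_i(z_t)-\tilde g_i\big).$$

**Step 3.** Set $x_{k+1}=\frac1N\sum_{t<N}y_t$.

Return a point $\hat x$ drawn uniformly from $x_0,\dots,x_{\bar k-1}$.

---

The subproblem in Step 2 needs no further queries and is assumed to be solved exactly. For $h=\max$, it is a convex quadratic program.

**Lemma 1.** *Suppose that each $f_i$ is $L$-smooth. Conditionally on the history before Step 2,*

$$\mathbb E\big[f(x_{k+1})+L\|x_{k+1}-x_k\|^2\big]\le f(x_k)-\frac12D(x_k)+\frac{L}{8\nu^2}\|x_k-\tilde x\|^2.\tag{3.3}$$

*Proof.* Write $x=x_k$, $p=p(x)$, and $P=P_x$. Fix an inner iteration, and write $z=z_t$, $y=y_t$, and $a=a(y)$. The errors $e_i=\nabla f_i(z)-\tilde g_i$ satisfy

$$\|e_i\|\le\sigma:=L\|z-\tilde x\|.$$

Put $g=\sum_i\lambda_i\nabla f_i(z)$. Taking the expectation over the sampled index and using (3.2), we obtain

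$$\begin{aligned}
\mathbb E\|z_{t+1}-p\|^2&\le\|y-p\|^2+2\eta\Big\langle\sum_i\lambda_ie_i,p-y\Big\rangle+\eta^2\sigma^2\\
&=\|z-p\|^2-\|y-z\|^2+2\eta\langle g+2L(y-x),p-y\rangle+\eta^2\sigma^2.
\end{aligned}\tag{3.4}$$

By smoothness,

$$f_i(p)-a_i\ge\langle\nabla f_i(z),p-y\rangle-\sigma\|y-z\|-\frac L2\|p-z\|^2,$$

$$f_i(y)-a_i\le\sigma\|y-z\|+\frac L2\|y-z\|^2.$$

Combine the first inequality with $f(p)\ge h(a)+\sum_i\lambda_i(f_i(p)-a_i)$, and the second with (3.1). This gives

$$\langle g,p-y\rangle\le f(p)-f(y)+2\sigma\|y-z\|+\frac L2\big(\|p-z\|^2+\|y-z\|^2\big).$$

Moreover,

$$2\langle y-x,p-y\rangle=\|p-x\|^2-\|y-x\|^2-\|p-y\|^2,\qquad \|p-y\|^2\ge\frac34\|p-z\|^2-3\|y-z\|^2.$$

Substituting these relations into (3.4) yields

$$\begin{aligned}
\mathbb E\|z_{t+1}-p\|^2\le{}&\Big(1-\frac{\eta L}2\Big)\|z-p\|^2-2\eta\big(P(y)-P(p)\big)\\
&-(1-7\eta L)\|y-z\|^2+4\eta\sigma\|y-z\|+\eta^2\sigma^2.
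\end{aligned}$$

Since $7\eta L\le1/2$, the second line is at most

$$9\eta^2\sigma^2\le18\eta^2L^2\big(\|z-p\|^2+\|p-\tilde x\|^2\big).$$

Since also $18\eta L\le1/2$, we have

$$\mathbb E\|z_{t+1}-p\|^2\le\|z-p\|^2-2\eta\big(P(y)-P(p)\big)+18\eta^2L^2\|p-\tilde x\|^2.$$

Sum over $t$ and use the convexity of $P$ to get

$$\mathbb EP(x_{k+1})-P(p)\le\frac L8\|x-p\|^2+\frac{L}{16\nu^2}\|p-\tilde x\|^2\le\frac L4\|x-p\|^2+\frac L{8\nu^2}\|x-\tilde x\|^2.$$

Now (3.3) follows from (2.2) and $P(p)=f(x)-D(x)$. □

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies $\mathbb ED(\hat x)\le2\Delta/\bar k$. It uses $576\nu^2\bar k$ sweeps and $m\lceil\bar k/\nu\rceil+576\nu^2\bar k$ derivative queries. In particular, for $K\ge1$,*

$$\mathcal N_{\rm ran}\le C\big(m+m^{2/3}K\big).$$

*Proof.* Consider a block of at most $\nu$ outer iterations sharing the same point $\tilde x$. By the Cauchy–Schwarz inequality, sums over this block satisfy

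$$\sum_k\|x_k-\tilde x\|^2\le\nu^2\sum_k\|x_{k+1}-x_k\|^2.$$

When (3.3) is summed over all $k$, its last term is therefore absorbed by the left-hand side. Hence, $\sum_k\mathbb ED(x_k)\le2\Delta$. The query counts follow from Steps 1 and 2.

Finally, take $\nu=\lceil m^{1/3}\rceil$ and $\bar k=\lceil48K\rceil$. Markov's inequality gives $D(\hat x)\le\varepsilon^2/(8L)$ with probability at least $2/3$. □

**Remark 2.** The saving in derivatives is paid for with sweeps, since the prox-linear method needs only $O(K)$ of them. The parameter $\nu$ controls this exchange. If one gradient costs as much as $\gamma\in[1,m]$ component values, then $\nu=\lceil\gamma^{1/3}\rceil$ gives a total evaluation cost of $O(m\gamma+m\gamma^{2/3}K)$, compared with $O(m\gamma K)$.

## 4. A hard family of minimax problems

From now on, $h=\max$. The construction rests on two observations. First, the average of $\kappa^2$ orthogonal gradients of norm $\kappa$ has norm one, so a unit decrease can require $\kappa^2$ derivative queries. Second, a component with bounded curvature can exchange such a gradient for a new one over a distance $O(\kappa)$. If each unit decrease forces a clock variable to advance by one, then $O(\kappa)$ groups of $\kappa^2$ components can be reused indefinitely. This gives $m\asymp\kappa^3$ components and $\kappa^2\asymp m^{2/3}$ queries per unit decrease.

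Fix $C^\infty$ functions on $\mathbb R$ with the following properties.

- The function $s$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- The function $\chi$ is nondecreasing, satisfies $|\chi|\le2$ and $\chi(t)=t$ on $[-1,1]$, and is constant on $(-\infty,-2]$ and on $[2,\infty)$.
- The function $\psi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\psi'|\le2$.
- The function $\omega$ takes values in $[0,3]$, equals $3$ on $[0,1]$, vanishes outside $(-20,20)$, and satisfies $|\omega'|\le1/4$.

Put

$$\Psi(t)=s(t-1),\qquad\Phi(t)=2+\chi(t),\qquad b(t)=\int_t^{t+1}s(r)\,dr.$$

Define $\alpha$ by $\alpha(0)=0$ and

$$\alpha'(t)=-s(-2t-1)-s(2t-1)s(3-t).$$

Then $\alpha$ is nonincreasing and $\alpha\ge-3$. Its derivative is $0$ on $[-\frac12,\frac12]\cup[3,\infty)$ and $-1$ on $(-\infty,-1]\cup[1,2]$.

Let $T$ and $\kappa$ be positive integers such that

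$$m\ge1+\kappa^2\min\{T,100\kappa\}.\tag{4.1}$$

The variable is $z=(u,v,\xi)\in\mathbb R^d$, with $d=1+T+\kappa^2T$. It consists of the clock $u$, the chain coordinates $v_1,\dots,v_T$, and the coordinates $\xi_{j,l}$ for $0\le j<T$ and $1\le l\le\kappa^2$. We call $\xi_{j,1},\dots,\xi_{j,\kappa^2}$ the coordinates of *stage* $j$. By convention, $v_0=2$ and $v_j=0$ for $j>T$. Set

$$w_j=\frac1{\kappa^2}\sum_l\Psi(\kappa\xi_{j,l}),\qquad\xi^-_{j,l}=\max\Big\{0,-\xi_{j,l}-\frac1{2\kappa}\Big\}.$$

All components share the term

$$\begin{aligned}
H(z)={}&\sum_{j=1}^T\alpha(v_j)+\sqrt{1+\|\xi^-\|^2}-\sum_{j=1}^{T-1}\Psi(v_{j+1})\Phi(v_j)-\sum_{j=0}^{T-1}\Psi(v_j)\Psi(2w_j)\Phi(v_{j+1})\\
&-u+2\sum_{j\ge1}\big(1-\Psi(v_j)\big)b(u-j).
\end{aligned}\tag{4.2}$$

The last sum is locally finite. For each pair $i=(r,l)$ with $0\le r<\min\{T,100\kappa\}$ and $1\le l\le\kappa^2$, let

$$A_i(z)=\sum_{\substack{0\le j<T\\ j\equiv r\ (\mathrm{mod}\ 100\kappa)}}\Big[\omega(u-j)-2\kappa^2\,\psi\Big(\frac{u-j}{20\kappa}\Big)\chi\Big(\frac{\xi_{j,l}}{2\kappa}\Big)\Big].\tag{4.3}$$

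The remaining indices, of which there is at least one by (4.1), have $A_i=0$. Finally, set

$$F_i=H+A_i,\qquad F=\max_iF_i.$$

At any point, at most one index $j$ in (4.3) satisfies $|u-j|\le40\kappa$, and all other summands vanish nearby. If such a $j$ exists, we call $\xi_{j,l}$ the *current coordinate* of component $i$. Different components have different current coordinates. Note also that

$$2\kappa^2\chi\big(t/(2\kappa)\big)=\kappa t\qquad\text{for }|t|\le2\kappa.$$

**Proposition 2.** *The following statements hold.*

*(i) Each $F_i$ is $C$-smooth, and $\|\nabla F_i\|\le C(\kappa+\sqrt T)$.*

*(ii) $F(0)-\inf F\le16T$.*

*(iii) Every summand in (4.2) and (4.3) is nonincreasing in each $v_j$ and each $\xi_{j,l}$.*

*(iv) There is a number $B\le C\kappa^4T$ such that $\|\nabla F_i(z)\|\le B$ and $\langle\nabla F_i(z),z\rangle\ge-B$ for all $i$ and $z$.*

*Proof.* (i) The square-root term has a $1$-Lipschitz gradient of norm at most one. Regard the rest of $H$ as a function of $(u,v,w)$. Its first and second partial derivatives are bounded by $C$. Each row of its Hessian has at most $C$ nonzero entries, since $b'$ is supported in $[-1,1]$. The functions $w_j$ depend on disjoint blocks of coordinates, and their gradients and Hessians have norm at most $C$. Hence, $H$ is $C$-smooth and $\|\nabla H\|\le C\sqrt T$.

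Locally, $A_i$ consists of at most one summand. Its first derivatives are $O(\kappa)$, and its second derivatives are $O(1)$.

(ii) We have $F(0)\le H(0)+3=4$ and $F\ge H$. The first line of (4.2) is at least $1-11T$. The second line is at least $-u+2\sum_{j>T}b(u-j)$. This function is at least $-u$ and has derivative $-1+2s(u-T)$, so it is at least $-T-1$. The claim follows.

(iii) This follows from the signs and monotonicity of the factors.

(iv) By (iii), negative coordinates of $v$ and $\xi$ contribute nonnegatively to $\langle\nabla F_i(z),z\rangle$. The partial derivative in $v_j$ vanishes for $v_j\ge3$, and the one in $\xi_{j,l}$ vanishes for $\xi_{j,l}\ge4\kappa$. The partial derivative in $u$ has the sign of $u$ outside $[-40\kappa,T+40\kappa]$. All partial derivatives are $O(\kappa)$, which gives the bound. □

The next lemma shows that stationarity requires reaching the end of the chain.

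**Lemma 2.** *If some $g\in\partial F(z)$ satisfies $\|g\|\le1/7$, then $v_T>2$.*

*Proof.* Write $g=\sum_i\lambda_i\nabla F_i(z)$, where $\lambda\in\Sigma_m$ is supported on the active components. By Proposition 2(iii), contributions to the $v$- and $\xi$-coordinates of $g$ cannot cancel.

**Step 1: the chain.** Because of the term $\alpha(v_j)$, each $v_j$ satisfies $|v_j|<1$ or $v_j>2$. If $|v_j|<1$ and $v_{j+1}>2$, the term $-\Psi(v_{j+1})\Phi(v_j)$ has derivative $-1$ in $v_j$, which is impossible. Thus, there is $J\in\{0,\dots,T\}$ such that $v_j>2$ for $1\le j\le J$ and $|v_j|<1$ for $j>J$. Suppose, for a contradiction, that $J<T$.

**Step 2: negative coordinates.** The gradient of the square-root term has norm at most $1/7$, so $\|\xi^-\|<1/2$. Consequently, every $\xi_{j,l}>-1$. If $\xi_{j,l}\le-1/\kappa$, then the derivative of this term in $\xi_{j,l}$ is at most $-|\xi_{j,l}|/4$.

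**Step 3: the clock.** We claim that $|\partial_uA_i|\le1/4$ for every active $i$. This is clear if $i$ has no current coordinate or if $\psi'((u-j)/(20\kappa))=0$.

Otherwise, $|u-j|>20\kappa$, so the $\omega$-term vanishes nearby, and the factor $\psi$ is positive. Since some component has $A_{i'}=0$, activity gives $A_i\ge0$. Hence, $\xi_{j,l}\in(-1,0]$ and $|\partial_uA_i|\le2\kappa/(20\kappa)$. This proves the claim.

By Step 1,

$$\partial_uH=-1+2\sum_{j>J}b'(u-j)=-1+2s(u-J).$$

Therefore, $J<u<J+1$, since otherwise the $u$-coordinate of $g$ would have absolute value at least $3/4$.

**Step 4: stage $J$.** We show that $\xi_{J,l}\ge2/\kappa$ for all $l$. If this fails for some $l$, the component with current coordinate $\xi_{J,l}$ has $A_i=3-\kappa\xi_{J,l}>1$. Every active component then has $A_i>1$. Denote its current coordinate by $\xi_{(i)}$, its stage by $j$, and the corresponding entry of $g$ by $g_{(i)}$. There are two cases.

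*Case 1: $\omega(u-j)>0$.* Then the factor $\psi$ equals one, and $A_i>1$ gives $-1<\xi_{(i)}<2/\kappa$. Hence, $|g_{(i)}|\ge\kappa\lambda_i$. At most $40\kappa^2$ components belong to this case.

*Case 2: $\omega(u-j)=0$.* Let $\psi_i$ be the value of the factor $\psi$. Then $\xi_{(i)}<0$ and $\psi_i\kappa|\xi_{(i)}|>1$, so $\xi_{(i)}<-1/\kappa$. By Step 2 and the arithmetic–geometric mean inequality,

$$|g_{(i)}|\ge\lambda_i\psi_i\kappa+\frac{|\xi_{(i)}|}4\ge\sqrt{\lambda_i\psi_i\kappa|\xi_{(i)}|}\ge\sqrt{\lambda_i}.$$

Let $\Lambda$ be the total multiplier in Case 1. Since the current coordinates are distinct, the Cauchy–Schwarz inequality gives

$$\|g\|^2\ge\frac{\Lambda^2}{40}+(1-\Lambda)\ge\frac1{40}>\frac1{49},$$

which is impossible.

**Step 5: the next chain coordinate.** By Step 4, $w_J=1$. The term $-\Psi(v_J)\Psi(2w_J)\Phi(v_{J+1})$ therefore has derivative $-1$ in $v_{J+1}$. This contradiction proves that $J=T$. □

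Call a set $\mathcal R$ of coordinates *closed* if it contains $u$ and satisfies the following rule for $0\le j<T$. It contains $v_{j+1}$ exactly when it contains $v_j$ and more than $\kappa^2/2$ coordinates of stage $j$. Here $v_0$ counts as a member.

**Lemma 3.** *Let $\mathcal R$ be closed and contain the current coordinate of component $i$ at $z$, if there is one. Suppose that all coordinates of $z$ outside $\mathcal R$ have absolute value at most $1/(4\kappa)$. Then $F_i$ does not depend on those coordinates in a neighborhood of $z$.*

*Proof.* If $\xi_{j,l}\notin\mathcal R$, then $\xi^-_{j,l}$ and $\Psi(\kappa\xi_{j,l})$ vanish near $z$, and $A_i$ does not involve this coordinate there.

If $v_j\notin\mathcal R$, then $\alpha(v_j)$ and $\Psi(v_j)$ vanish near $z$. It remains to check the coefficients of $\Phi(v_j)$. The coefficient $\Psi(v_{j+1})$ vanishes nearby because $v_{j+1}\notin\mathcal R$. The coefficient $\Psi(v_{j-1})\Psi(2w_{j-1})$ vanishes nearby because either $v_{j-1}\notin\mathcal R$ or $w_{j-1}\le1/2$ throughout a neighborhood. □

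## 5. Lower bounds for truncated methods

Both lower bounds use the same scaling. Let $\ell\ge1$ be a sufficiently large absolute constant. Suppose that $\bar f_1,\dots,\bar f_m$ are $\ell$-smooth and $\ell(\kappa+\sqrt T)$-Lipschitz, and that $\bar f=\max_i\bar f_i$ satisfies $\bar f(0)-\inf\bar f\le16T$. Set $x_0=0$ and

$$f_i(x)=\frac{400\ell\varepsilon^2}{L}\,\bar f_i\Big(\frac{Lx}{20\ell\varepsilon}\Big).$$

If $G^2\ge L\Delta$, there is an absolute constant $c_0\in(0,1)$ such that Assumption 1 holds whenever

$$T\le c_0K,\qquad\kappa\le c_0\sqrt\Gamma.\tag{5.1}$$

By (2.1), an $\varepsilon$-stationary point of $f$ corresponds to a point $\hat x$ for which some $y$ satisfies

$$\|\hat x-y\|\le\frac1{40},\qquad\operatorname{dist}\big(0,\partial\bar f(y)\big)\le\frac1{20}.\tag{5.2}$$

It is therefore enough to show that (5.2) is hard to achieve. We put $C_0=4/c_0^2$ and $T=\lfloor c_0K\rfloor$.

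For randomized methods, we embed the family of Section 4 in a high-dimensional space. Fix a $C^\infty$ function $\varphi$ on $[0,\infty)$ with $\varphi(t)=t$ on $[0,1]$, $0\le\varphi'\le1$, and $\varphi'=0$ on $[2,\infty)$. Let $R=1000B$, and define

$$\rho(x)=R\,\varphi\Big(\frac{\|x\|}R\Big)\frac{x}{\|x\|},\qquad\rho(0)=0.$$

This map is $1$-Lipschitz, is the identity for $\|x\|\le R$, and satisfies $\|\rho\|\le2R$. Its Jacobian is $(C/R)$-Lipschitz. For $U\in\mathbb R^{n\times d}$, set

$$\bar f_i(x)=F_i\big(U^{\mathsf T}\rho(x)\big)+\sqrt{R^2+\|x\|^2}.\tag{5.3}$$

**Lemma 4.** *Suppose that the singular values of $U$ lie in $[1/2,2]$. Then the functions (5.3) satisfy the hypotheses of the scaling. If $\hat x$ satisfies (5.2), the $v_T$-coordinate of $U^{\mathsf T}\rho(\hat x)$ exceeds one.*

*Proof.* The first assertion follows from Proposition 2, the chain rule, and $\|\nabla F_i\|\le B\le R$.

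Let $y$ be as in (5.2), and put $z=U^{\mathsf T}\rho(y)$. If $\|y\|>R$, Proposition 2(iv) gives

$$\Big\langle\nabla\bar f_i(y),\frac y{\|y\|}\Big\rangle\ge-\frac BR+\frac1{\sqrt2}>\frac1{20}\qquad\text{for all }i,$$

contradicting (5.2). Hence, $\|y\|\le R$.

Every element of $\partial\bar f(y)$ now has the form $Ug+\mu y$, with $g\in\partial F(z)$ and $0<\mu\le1/R$. For an element of norm at most $1/20$,

$$\frac1{400}\ge\|Ug\|^2+2\mu\langle g,z\rangle\ge\frac{\|g\|^2}4-\frac1{500}.$$

Thus, $\|g\|<1/7$, and Lemma 2 gives $v_T>2$ at $z$. Replacing $y$ by $\hat x$ changes this coordinate by at most $1/20$. □

**Theorem 2.** *If $m>100$, $K\ge C_0$, and $G^2\ge L\Delta$, then*

$$\mathcal N_{\rm ran}\ge c\min\{m+m^{2/3}K,\ \Gamma K\}.$$

*Proof.* Let $\kappa$ be the largest integer satisfying (4.1) and (5.1). It exists because $\kappa=1$ qualifies. Since $\kappa+1$ violates one of these conditions,

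$$\kappa^2T\ge c\min\{m+m^{2/3}K,\ \Gamma K\}.$$

We show that no method succeeds with $Q$ sweeps and at most $\kappa^2T/2$ derivative queries when $n$ is large.

Let the entries of $U$ be independent $N(0,1/n)$ variables, and label its columns by the coordinates of $z$. Fix the random seed of the method, and run it within its query budget against the following simulated oracle.

The oracle maintains a closed set $\mathcal R$ of revealed coordinates, initially $\{u\}$, whose columns are disclosed. At every query point $x$, it discloses $z=U^{\mathsf T}\rho(x)$, which determines all component values. For a derivative query $(i,x)$, it also adds the current coordinate of component $i$ to $\mathcal R$, if there is one, and then adds chain coordinates until $\mathcal R$ is closed. It returns the germ of the function obtained from (5.3) by freezing the unrevealed coordinates at their values at $x$. This answer depends only on disclosed information. We treat the output as one final sweep.

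Each derivative query reveals at most one $\xi$-coordinate. Revealing $v_T$ requires more than $\kappa^2/2$ of them in each of the $T$ stages. Hence, $v_T$ is never revealed.

Let $x^1,x^2,\dots$ be the query points. Their number is at most $Q'=Q+\kappa^2T+1$. Let $o_1,o_2,\dots$ be the Gram–Schmidt orthonormalization of $\rho(x^1),\rho(x^2),\dots$, with $o_t=0$ when no new direction appears. After $t$ queries, the disclosed information consists of the revealed columns and the projections of all columns onto $\operatorname{span}\{o_1,\dots,o_t\}$.

The next query point and the choice of columns to reveal depend only on information already disclosed. By induction, conditionally on this information, the remaining orthogonal parts of the unrevealed columns are independent centered Gaussian vectors, with variance $1/n$ in every direction of the orthogonal complement. For each column $e$, it follows that

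$$Y_e:=\sum_t\mathbf 1\{e\text{ is unrevealed before query }t\}\,\langle e,o_t\rangle^2\qquad\text{satisfies}\qquad\mathbb EY_e\le\frac{Q'}n.$$

If $e$ is unrevealed before query $t$, then $|\langle e,\rho(x^t)\rangle|\le2R\sqrt{Y_e}$. Take $n\ge640\kappa^2R^2dQ'$. By Markov's inequality and a union bound, with probability at least $9/10$, every unrevealed coordinate has absolute value at most $1/(4\kappa)$ at every query.

On this event, Lemma 3 shows that all simulated answers are the true answers for (5.3). Moreover, the $v_T$-coordinate of the output is at most $1/4$.

Finally, $\mathbb E\|U^{\mathsf T}U-\mathrm{Id}\|_F^2=d(d+1)/n$. For $n\ge20d(d+1)$, the singular values of $U$ therefore lie in $[1/2,2]$ with probability at least $9/10$. When both events occur, Lemma 4 shows that the output violates (5.2). Averaging over the seed, we obtain a fixed admissible $U$ on which the method fails with probability at least $4/5$. □

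**Remark 3.** The proof needs only $n\ge(Q+1)(mK)^{C}$. Thus, the lower bound allows a number of sweeps that grows linearly with the dimension, with a sufficiently small coefficient depending on $m$ and $K$.

For deterministic methods, linear terms can force the multipliers to be nearly uniform. The next descent direction can then be placed in the components that the method has skipped.

**Theorem 3.** *If $m\ge2$, $K\ge C_0$, and $G^2\ge L\Delta$, then*

$$\mathcal N_{\rm det}\ge cK\min\{m,\Gamma\}.$$

*Proof.* Let $m'=\min\{m,\lfloor c_0^2\Gamma\rfloor\}\ge2$. We use $m'$ components and make any others copies of the first. A query to a copy counts as a query to the original.

Let $\zeta\in\mathbb R^{m'}$ consist of the first $m'$ coordinates of $x$, and let $\bar\zeta$ be their mean. Let $v_j=\langle e_j,x\rangle$, where $e_1,\dots,e_T$ are orthonormal vectors whose first $m'$ coordinates vanish, and put $v_0=2$. For sets $S_j\subset\{1,\dots,m'\}$ with $|S_j|\ge m'/2$, define

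$$\bar f_i(x)=\sqrt{m'}\,(\zeta_i-\bar\zeta)+\sum_{j=1}^T\alpha(v_j)-\sum_{j=1}^T\Psi(v_{j-1})\big(2+\mathbf 1\{i\in S_j\}\chi(v_j)\big).\tag{5.4}$$

These functions satisfy the hypotheses of the scaling with $\kappa=\sqrt{m'}$. In particular, $\bar f\ge-7T$ because $\max_i\zeta_i\ge\bar\zeta$. Every summand is nonincreasing in each $v_j$.

We first show that a point with $v_T\le2$ has no subgradient of norm less than $1/3$. Let $g=\sum_i\lambda_i\nabla\bar f_i$ be a subgradient, and let $J\ge1$ be the first index with $v_J\le2$. If $|v_J|\ge1$, the term $\alpha(v_J)$ gives $\|g\|\ge1$. Otherwise, $\|g\|\ge\sum_{i\in S_J}\lambda_i$. The $\zeta$-part of $g$ is $\sqrt{m'}(\lambda-\mathbf 1/m')$, so $\|\lambda-\mathbf 1/m'\|_1\le\|g\|$. Hence,

$$\|g\|\ge\sum_{i\in S_J}\lambda_i\ge\frac{1-\|g\|}2,$$

as required. Consequently, (5.2) implies $v_T>1$ at $\hat x$.

Now consider a method using at most $Q$ sweeps and fewer than $T\lfloor m'/2\rfloor$ derivative queries, in dimension $n\ge Q+m'+T+m'T+1$. Divide its run into phases, each ending after $\lfloor m'/2\rfloor$ derivative queries.

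During phase $j$, the pairs $(e_r,S_r)$ with $r<j$ are already fixed. Answer all queries using (5.4) with the summands of index $r\ge j$ replaced by the single term $-2\Psi(v_{j-1})$. At the end of the phase, let $S_j$ consist of the components not differentiated during it. Choose $e_j$ orthogonal to all previous query points, to the earlier vectors $e_r$, and to the first $m'$ coordinate axes.

The method stops before phase $T$ ends. Define the set of the unfinished phase by the same rule, and let all later sets contain every component. Choose the remaining vectors to be orthogonal to the output as well.

Every query in phase $j$ has $v_j=\dots=v_T=0$. Since $\chi(0)=0$, the reported values agree with (5.4). Since $\alpha$ and $\Psi$ vanish near zero and the differentiated components lie outside $S_j$, the reported germs also agree. The output has $v_T=0$, so it violates (5.2). □

Combining Proposition 1 with Theorems 1–3 gives the main result.

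**Theorem 4.** *Let $m>100$, $L\Delta/\varepsilon^2\ge C_0$, and $\sqrt{L\Delta}\le G\le\infty$. Then*

$$\mathcal N_{\rm ran}\asymp\min\Big\{m+m^{2/3}\frac{L\Delta}{\varepsilon^2},\ \frac{G^2L\Delta}{\varepsilon^4}\Big\},\qquad
\mathcal N_{\rm det}\asymp\min\Big\{m\frac{L\Delta}{\varepsilon^2},\ \frac{G^2L\Delta}{\varepsilon^4}\Big\}.$$

*The upper bounds use only values and gradients. The lower bounds hold even when each derivative query returns the germ of the component.*

**Remark 4.** The hard functions (5.4) are infinitely differentiable, so Theorem 3 covers deterministic truncated Newton methods such as those in [3, 4]. In the regime of Theorem 4 with $G\ge\varepsilon\sqrt m$, no choice of threshold, smoothing function, or line search within Definition 3 improves the worst-case order of differentiating every component. This does not conflict with savings on structured or low-dimensional problems.

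## 6. Conclusion

Within the regime of Theorem 4, this paper determines the dimension-free derivative complexity of nonconvex finite minimax problems up to absolute constants. Without a bound on the gradients, deterministic truncation gives no improvement in order. Randomized truncation reduces the coefficient of $L\Delta/\varepsilon^2$ from $m$ to $m^{2/3}$, and no further reduction is possible.

Two questions remain open. The first is the optimal trade-off between sweeps and derivative queries, since we do not claim that the number of sweeps in Algorithm 1 is minimal. The second is the complexity under a prescribed Lipschitz constant for the component Hessians, which is not assumed here.
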